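# Resolving the tradeoff between mixing time and fidelity in feedforward attention graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal attention mask should bring every input to the output quickly, without diluting it. Vitvitskyi, Araújo, Lackenby and Veličković measured these two demands by *mixing time* and *minimax fidelity*, and asked which feedforward graphs serve both. We determine the optimum. On $n$ nodes, the best fidelity is $\Theta(\sqrt{\log n/n})$, which beats the line graph and is compatible with constant mixing time. If in-degree and mixing time are both polylogarithmic, the optimum is $n^{-3/5}$ up to logarithmic factors. If every prefix must also meet the same guarantees, it is $n^{-2/3}$. Fidelity is defined by a path sum like the one that Kerg et al. used for gradients in self-attentive recurrent networks. The proofs also give the optimal fidelity of sparse graphs as a function of network depth.

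## 1 Introduction

A model that reads a long sequence has to decide which earlier positions each position may consult. If it consults all of them, every input is close to the output but is averaged with all the others. If it consults only the previous one, as in a recurrence, inputs stay distinct but have far to travel.

Vitvitskyi et al. [1] turned this tension into an extremal problem: maximize minimax fidelity while keeping mixing time small. They approached it in three stages. They first ran an automated search under a mixing-time constraint, then limited the in-degree, and finally asked for self-similarity, so that any node can serve as the output. The resulting FS graphs mix in polylogarithmic time and have higher measured fidelity than full attention. To our knowledge, the optimum was unknown at every stage, and no sparse, rapidly mixing graph was known to beat full attention by a power of $n$.

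Here we give *matching upper bounds and constructions for all three stages*. In the table, fidelity is multiplied by $n$, so full attention scores $1$ and the line graph scores $\Theta(\sqrt n)$. A tilde hides powers of $\log n$.

| Requirements | Optimal normalized fidelity |
|---|---|
| None, or constant mixing time | $\Theta(\sqrt{n\log n})$ |
| Polylogarithmic in-degree and mixing time | $\tilde\Theta(n^{2/5})$ |
| The same, with every node as a possible output | $\tilde\Theta(n^{1/3})$ |

Section 2 reviews related work, and Section 3 states the theorems. Section 4 describes the sparse graphs that attain them, and Section 5 treats networks of limited depth. The Appendix contains the proofs.

## 2 Background

Sparse masks were developed to reduce the cost of attention [3, 4]. The dilution of individual tokens under dense causal attention [5] gives another reason to use them. In [1], full attention is shown to have logarithmic mixing time and fidelity $1/n$, while the line graph has linear mixing time and fidelity about $1/\sqrt{\pi n}$. The two measures have since been applied to multi-head attention [6]. For random walks on *undirected* graphs, Norris, Peres and Zhai [7] proved that the fidelities of all nodes sum to $O(\log n)$. Polynomial gains therefore rely on the edges being directed.

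Our starting point is the work of Kerg et al. [2]. They expand the gradient of a self-attentive recurrent network as a sum over paths of recurrent and skip connections. Two quantities control this sum: the sparsity $\kappa$, which gives each uniformly attended edge weight at least $1/\kappa$, and the dependency depth $d$. One short path then gives a lower bound of order $\kappa^{-d}$. A similar sum and two analogous quantities appear in our *upper* bounds. High fidelity requires many paths of nearly equal length. Fast mixing forces shortcuts, and sparsity forces these shortcuts to carry weight, which spreads out the path lengths.

Several other tools are borrowed. Conditioning on a path to obtain a sum of geometric variables, and finding a likely arrival time by Chebyshev's inequality, both appear in [7]. Using entropy to bound distances between laws of a random walk is a standard method [8]. Our construction uses power-of-two offsets [9], tree-structured attention [10] and Fenwick's indexing [11].

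## 3 Theoretical analysis of signal propagation

### 3.1 Preliminaries

A *feedforward graph* $G$ has nodes $0,\dots,n-1$ and edges $(u,v)$ with $u\le v$. As in [1], all self-edges are present and every node has a path to the sink $\tau=n-1$. Let $\deg(v)$ be the in-degree, counting the self-edge. Uniform attention is the matrix with $\Delta(v,u)=1/\deg(v)$ when $(u,v)$ is an edge, and zero otherwise. After $t$ averaging layers, the derivative of the output with respect to input $v$ is

$$f_v(t)=\Delta^t(\tau,v)=\sum_{\tau=x_0,\,x_1,\dots,\,x_t=v}\ \prod_{i<t}\Delta(x_i,x_{i+1}).$$

Equivalently, $f_v(t)=\Pr(X_t=v)$ for the *backward walk* $X$, which starts at $\tau$ and has kernel $\Delta$.

**Definitions:**

- The *fidelity* of $v$ is $\phi_v=\sup_t f_v(t)$. The *minimax fidelity* is $\phi(G)=\min_v\phi_v$.
- The *forward walk* follows a uniformly random outgoing edge. The *mixing time* $\operatorname{mix}(G)$ is the first time at which its $\ell^1$ distance to the point mass at $\tau$, averaged over starting nodes, is below $1/4$.
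- The *prefix* $G_x$ is the graph induced on $0,\dots,x$, with sink $x$. When all prefixes are feedforward graphs, we set $\phi_{\rm all}(G)=\min_x\phi(G_x)$ and $\operatorname{mix}_{\rm all}(G)=\max_x\operatorname{mix}(G_x)$.

The first two definitions are from [1]. Self-similarity is described there informally, as having similar flow properties into all nodes. The third definition is our formalization of it.

Call $v$ a *source* if $\deg(v)=1$, and let $U$ be the set of other nodes. We first separate the route of the walk from the time it spends on self-edges.

**Proposition 1.** *Let $\tau=v_0>v_1>\cdots$ be the distinct nodes of $U$ visited by $X$, and let $\Lambda_j=1+\sum_{i<j}1/\deg(v_i)$. For $1\le T\le\infty$,*

$$\sum_v\sup_{t\le T}f_v(t)\le 1+O\Big(\mathbb E\sum_{j\le T}\Lambda_j^{-1/2}\Big).$$

*(Proof in Appendix A.2.)*

Next we compare arrival times at different nodes. For $v\in U$, put

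$$g(v)=\sum_t f_v(t),\qquad p_v=f_v/g(v),\qquad \psi_v=\sqrt{p_v}.$$

We call the unit vector $\psi_v\in\ell^2(\mathbb Z)$ the *profile* of $v$. It vanishes at negative times. For a source we put $\psi_v=0$. Let $(S\psi)(t)=\psi(t-1)$, and for $C\subseteq U$ define

$$\mathcal E_j(C)=\sum_{v\in C}\sum_u g(v)\,\Delta^j(v,u)\,\|S^j\psi_v-\psi_u\|^2 .$$

**Proposition 2.** *Every feedforward graph satisfies $\mathcal E_j(U)=O(j\log n)$ for all $j\ge0$. (Proof in Appendix A.2.)*

**Intuition:** When paths with different timing merge, the entropy of the arrival time rises. It cannot exceed $O(\log n)$, so the whole graph can contain only a small amount of weighted mismatch.

### 3.2 Unrestricted in-degree case

**Theorem 1.** *Every feedforward graph on $n\ge2$ nodes has $\phi(G)=O(\sqrt{\log n/n})$. For every such $n$, some graph has $\operatorname{mix}(G)\le40$ and $\phi(G)=\Omega(\sqrt{\log n/n})$. (Proof in Appendix A.3.)*

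**Intuition:** A wide layer spreads the signal over many nodes. It also makes self-edges unlikely, so it keeps arrival times sharp. Harmonically decreasing widths balance these effects at every scale, and this gains a factor $\sqrt{\log n}$ over the line graph.

### 3.3 Sparse case with bounded mixing time

**Theorem 2.** *If all in-degrees are at most $\kappa$ and $\operatorname{mix}(G)\le d$, then*

$$\phi(G)=O\Big(\big(\kappa d^2\log^3 n/n\big)^{3/5}\Big).$$

*For all large $n$, some graph with $\kappa=O(\log^3n)$ and $d=O(\log^4n)$ has $\phi(G)=\tilde\Omega(n^{-3/5})$. (Proof in Appendices A.4 and A.6.)*

**Intuition:** Picture $R$ blocks of $w$ nodes each. Arrival times spread over $\sqrt R$ steps, so $\phi\approx1/(w\sqrt R)$. A skip across $\ell$ blocks, placed once every $\ell$ blocks and taken with probability $1/w$, adds variance $R\ell/w$ in total. This is harmless up to $\ell\approx w$. Each of the $R/w$ resulting stretches then needs its own route to the sink, and only about $1/\phi$ such routes can receive enough weight. Hence $R\lesssim w^4$.

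### 3.4 Sparse self-similar case

**Theorem 3.** *If all in-degrees are at most $\kappa$ and $\operatorname{mix}_{\rm all}(G)\le d$, then*

$$\phi_{\rm all}(G)=O\Big(d\,\big(\kappa\log^2 n/n\big)^{2/3}\Big).$$

*For all large $n$, some graph with $\kappa=O(\log^3n)$ and $d=O(\log^5n)$ has $\phi_{\rm all}(G)=\tilde\Omega(n^{-2/3})$. (Proof in Appendices A.5 and A.6.)*

**Intuition:** A shortcut built for one output now lies in the way of later outputs. Their walks pass $R/w$ long skips and take each with probability $1/w$. Avoiding them all requires $R\lesssim w^2$.

## 4 A block attention mechanism

The relevancy screening of [2] combines a short-term buffer with a small set of states that remain available later. Our graphs have a similar, but fixed, division. Each block exposes only its last node to later blocks. In addition, long-range attention is performed only by nodes that the backward walk rarely visits.

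Put $L=\lceil2\log_2n\rceil$, $b=L^2$ and $B=L^3$. Fix a power of two $R\le n^{4/5}$. Let $w$ be the size of the smallest complete $b$-ary tree with at least $n/R$ nodes, so that $n^{1/5}\le w\le2bn/R$.

**Blocks.** Number this tree $0,\dots,w-1$ in post-order, so that the root comes last. A block has the following edges:

- (a) self-edges, and an edge from each child to its parent;
- (b) an edge from $x-2^k$ to $x$, whenever $k\ge0$ and $2^k\le x$;
- (c) an edge from node $0$ to every node;
- (d) an edge into each leaf from every left sibling of that leaf or of one of its ancestors.

Run the backward walk from the root of an isolated block. The *ports* are the $B$ nodes among $1,\dots,w-2$ with the fewest expected visits.

**The chain.** Place blocks $1,\dots,R$ in order, with roots $z_1,\dots,z_R$. Join $z_y$ to node $0$ of block $y+1$. Let $\rho(y)$ be the largest power of two dividing $y$. The *bundle* of $y$ consists of edges from $z_y$ to all ports of block $y+\rho(y)$, if that block exists.

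Put $\eta=2L^6/w$, and let $\ell$ be the largest power of two not exceeding $\min(1/\eta,\sqrt R)$. A bundle is *short* if $\rho(y)<\ell$. We form two graphs.

- $G^{\rm all}$ is the chain with all bundles.
- $G^{\rm one}$ is the chain with only the short bundles, followed by one *final block*. This block is built on the smallest complete $b$-ary tree with at least $R/\ell$ nodes and has no ports. The nodes $z_\ell,z_{2\ell},\dots,z_R$ each have an edge to a different node of it, with $z_R$ joined to its root.

In both cases we delete the earliest nodes until $n$ remain.

**Proposition 3.** *For large $n$, both graphs have in-degree at most $L^3$.*

1. *$G^{\rm one}$ has mixing time $O(L^4)$, and each node $v$ has $f_v(t)=\Omega(\sqrt R/(L^{13}n))$ at some time $t=O(L^4R)$.*
2. *If $R\le n^{2/3}/L^5$, every prefix of $G^{\rm all}$ has mixing time $O(L^5)$ and satisfies the same fidelity guarantee.*

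*(Proof in Appendix A.6.)*

Taking the largest allowed $R$ gives the constructions in Theorems 2 and 3.

## 5 Analysis at finite depth

Minimax fidelity allows any number of layers. For a network with $T$ layers, it is natural to restrict the supremum in $\phi_v$ to $t\le T$.

**Corollary 1.** *Fix $c\ge6$, and let $T\ge\log^5n$. Among graphs with in-degree and mixing time at most $\log^cn$, the optimal minimax fidelity within $T$ layers is*

$$\tilde\Theta\big(\min(\sqrt T,\,n^{2/5})/n\big).$$

*When both measures are taken over all prefixes, it is $\tilde\Theta(\min(\sqrt T,\,n^{1/3})/n)$.*

*Proof.* Since $\Lambda_j\ge1+j/\kappa$, Proposition 1 gives the upper bound $O(\sqrt{\kappa T}/n)$. Theorems 2 and 3 give the other upper bounds. For the constructions, take the largest $R$ allowed in Proposition 3 whose time bound is at most $T$. ∎

The gain over full attention thus grows as the square root of depth. It saturates at about $n^{4/5}$ layers for a single output, and at about $n^{2/3}$ layers when every position is an output.

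## 6 Conclusion & Discussion

We determined the optimal minimax fidelity under each of the three sets of requirements in [1]. Fast mixing alone costs only a constant factor. It has a polynomial cost once attention is sparse, and self-similarity adds a second polynomial cost.

Theorem 1 is tight up to constants, while Theorems 2 and 3 are tight up to logarithmic factors. We have not optimized those factors, and they are large, so the constructions are asymptotic. We leave open the exact dependence on $\kappa$ and $d$ when these grow polynomially. Like the measures themselves, our results concern uniform attention on a fixed graph.

## Broader Impact

The bounds give a benchmark for manual and automated searches over attention masks. They do not establish improvements in trained models, which would require experiments.

## Appendix A: Theoretical analysis of signal propagation

### A.1 Notational convention

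Implicit constants are absolute, $n$ is large, and $L=\lceil2\log_2n\rceil$. The norm $\|\cdot\|$ is that of $\ell^2(\mathbb Z)$, and $H$ is Shannon entropy in nats. We use three elementary facts.

**(F1)** At the mixing time, a forward walk from a uniformly random node is at $\tau$ with probability greater than $7/8$. So if $\operatorname{mix}(G)\le d$, more than $7/8$ of the nodes have a path of at most $d$ edges to $\tau$.

**(F2)** If the forward walk reaches $\tau$ in expected time at most $m$ from every node, then $\operatorname{mix}(G)\le8m$, by Markov's inequality.

**(F3)** Deleting the earliest nodes does not change the forward walk from a remaining node. It keeps all paths between remaining nodes and can only lower in-degrees. Hence it cannot decrease $\Delta^t(x,u)$ for remaining $x,u$. We may therefore analyze our constructions before the deletion.

### A.2 Preliminary results

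*Proof of Proposition 1.* Sources are absorbing for $X$, so their fidelities sum to at most $1$.

Condition on the route, meaning the sequence of distinct nodes visited. Let $\xi_i$ be the number of self-edge steps at $v_i$. These variables are independent, with $\Pr(\xi_i=r)=(1-q_i)q_i^r$, where $q_i=1/\deg(v_i)\le1/2$. Therefore

$$\Pr(X_t=v_j\mid\text{route})=\sum_{r\ge0}q_j^r\,\Pr(\xi_0+\dots+\xi_{j-1}=t-j-r).\tag{1}$$

For such a variable with parameter $q$,

$$|\mathbb Ee^{\mathrm i\omega\xi}|^2=\frac{(1-q)^2}{(1-q)^2+2q(1-\cos\omega)}\le\frac1{1+2q(1-\cos\omega)}\le e^{-q(1-\cos\omega)},$$

because $1+x\ge e^{x/2}$ on $[0,2]$. By Fourier inversion, (1) is at most

$$\frac1\pi\int_{-\pi}^{\pi}e^{-(\Lambda_j-1)(1-\cos\omega)/2}\,d\omega=O(\Lambda_j^{-1/2}).$$

It is zero if $j>t$. Thus, for $v\in U$,

$$\sup_{t\le T}f_v(t)=O\Big(\mathbb E\sum_{j\le T}1_{v_j=v}\,\Lambda_j^{-1/2}\Big).$$

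Summing over $v$ finishes the proof. ∎

**Lemma 1.** *For $v\in U$, we have $0<\phi_v\le g(v)\le2$ and $H(p_v)=O(\log n)$.*

*Proof.* The walk can reach $v$, stays there for at most two steps in expectation, and never returns. As a function of $t$, (1) is proportional to the law of $j+\xi_0+\dots+\xi_j$, whose mean is at most $2n$. So $p_v$ has mean at most $2n$. The geometric law maximizes entropy on the nonnegative integers at a given mean, which gives $H(p_v)\le1+\ln(1+2n)$. ∎

*Proof of Proposition 2.* For $u\in U$, the Markov property gives

$$f_u(t)\ge\sum_{v\in U}\Delta^j(v,u)f_v(t-j).\tag{2}$$

Multiply by $\ln(1/p_u(t))\ge0$ and sum over the support of $p_u$:

$$g(u)H(p_u)\ge\sum_{v\in U}g(v)\Delta^j(v,u)\big[H(p_v)+\mathrm{KL}(S^jp_v\,\|\,p_u)\big].$$

Let $e_v=\sum_{u\notin U}\Delta^j(v,u)$. Sum over $u\in U$, cancel the entropy terms, and use $\mathrm{KL}(p\|q)\ge\|\sqrt p-\sqrt q\|^2$. The terms of $\mathcal E_j(U)$ with $u\in U$ then total at most $\sum_{v\in U}g(v)e_vH(p_v)$. Those with $u\notin U$ total $\sum_{v\in U}g(v)e_v$. Since the walk leaves $U$ only once,

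$$\sum_{v\in U}g(v)e_v=\sum_t\Pr(X_t\in U,\ X_{t+j}\notin U)\le j.$$

Lemma 1 completes the proof. ∎

### A.3 Unrestricted in-degree case

*Proof of Theorem 1.*

**Upper bound.** By Cauchy–Schwarz,

$$\Big(\mathbb E\sum_j\Lambda_j^{-1/2}\Big)^2\le\mathbb E\sum_j\deg(v_j)\ \cdot\ \mathbb E\sum_j\frac{q_j}{\Lambda_j}.$$

On leaving $v$, the walk chooses uniformly among $\deg(v)-1$ distinct smaller integers. Its expected decrease is therefore at least $\deg(v)/2$. The total decrease is less than $n$, so the first factor is at most $2n$.

Since $q_j/\Lambda_j\le2\ln(\Lambda_{j+1}/\Lambda_j)$, the second factor is at most $2\ln(1+n)$. Proposition 1 now gives $\sum_v\phi_v=O(\sqrt{n\log n})$.

**Construction.** Let $k$ be the least integer with $k^2\ln k\ge n$, so $k=O(\sqrt{n/\log n})$. Take layers $V_1,\dots,V_{k^2}$ of sizes $k_j=\lceil k^2/(k+j)\rceil$. Then $k_1=k$ and $\sum_jk_j\ge k^2\ln k\ge n$.

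Order the nodes as $V_{k^2},\dots,V_1$, then $k$ *hubs*, then $\tau$. Besides self-edges, include all edges from $V_{j+1}$ to $V_j$, from layer nodes to hubs, and from $V_1$ and the hubs to $\tau$.

The forward walk moves from a layer node to a hub with probability at least $k/(2k+1)\ge1/3$. It moves from a hub to $\tau$ with probability $1/2$. Its expected time is at most $5$, so (F2) gives mixing time at most $40$.

Each hub has fidelity at least $1/(2k+1)$. With probability $1/2$, the backward walk leaves $\tau$ for $V_1$. It then visits a uniformly random node of every layer, independently of its timing. A holding time has variance $q/(1-q)^2\le4q$, so the arrival time at $V_j$ has variance at most

$$4\sum_{i\le j}1/k_i\le4\big((k+j)/k\big)^2.$$

By Chebyshev's inequality and the pigeonhole principle, some arrival time has probability $\Omega(k/(k+j))$. As $k_j\le3k^2/(k+j)$, every node of $V_j$ has fidelity $\Omega(1/k)$. Finally, use (F3) to obtain exactly $n$ nodes. ∎

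### A.4 Sparse case with bounded mixing time

We prove the upper bound of Theorem 2. Put $K=1/\phi(G)$. We may assume $K\le n/4$, since otherwise the bound is immediate.

There are at most $K$ sources. By (F1), the set $V\subseteq U$ of non-source nodes within $d$ edges of $\tau$ has at least $n/2$ elements. For $v\in U$, write $\lambda_v=\max_tp_v(t)$. Then

$$g(v)\lambda_v=\phi_v\ge1/K,\qquad\lambda_v\ge1/(2n).\tag{3}$$

**Step 1. Short paths allow only a few different profiles.**

**Lemma 2.** *The set $V$ can be split into $N=O(\kappa Kd^3L)$ clusters such that any $v,v'$ in one cluster satisfy $\|\psi_v-\psi_{v'}\|^2\le\lambda_v$ and $\lambda_{v'}\le4\lambda_v$.*

*Proof.* Take a shortest-path tree on $V$, rooted at $\tau$. Delete the tree edge between a parent $v$ and its child $u$ if

$$\|S\psi_v-\psi_u\|>\sqrt{\lambda_v}/(4d).$$

By (3), each deleted edge contributes at least $1/(16\kappa Kd^2)$ to $\mathcal E_1(U)$. So Proposition 2 allows only $O(\kappa Kd^2L)$ deletions. Group the nodes by component and depth, which gives $O(\kappa Kd^3L)$ clusters.

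Since $\sqrt{\lambda_v}=\|\psi_v\|_\infty$, this quantity grows by a factor of at most $1+1/(4d)$ along a surviving edge. If $v$ lies $j\le d$ edges below the root $r$ of its component, then

$$\|\psi_v-S^j\psi_r\|\le e^{1/4}\sqrt{\lambda_r}/4\le\sqrt{\lambda_r}/3.$$

In particular, $\frac23\sqrt{\lambda_r}\le\sqrt{\lambda_v}\le\frac43\sqrt{\lambda_r}$. Nodes in one cluster share $r$ and $j$, so both claims follow. ∎

**Step 2. Each profile has a time scale.** Define

$$A_\sigma\psi(t)=\Big(\frac1\sigma\sum_{i=0}^{\sigma-1}\psi(t-i)^2\Big)^{1/2}.$$

This operation commutes with $S$, and the triangle inequality gives

$$|A_\sigma\psi(t)-A_\sigma\psi'(t)|\le\|\psi-\psi'\|/\sqrt\sigma.\tag{4}$$

**Lemma 3.** *For each $v\in U$ there are a scale $\sigma_v\in\{1,2,4,\dots,2^{L-1}\}$ and a time $t_v$ such that $a_v(j)=(A_{\sigma_v}\psi_v(t_v-j))^2$ takes values in $[0,\lambda_v]$ and satisfies*

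$$a_v(0)\ge\frac{\lambda_v}2,\qquad a_v(\sigma_v)\le a_v(0)-\frac{\lambda_v}L,\qquad|a_v(j+1)-a_v(j)|\le\frac{\lambda_v}{\sigma_v}.$$

*Proof.* Let $M(\sigma)=\max_t(A_\sigma\psi_v(t))^2$. Then $M(1)=\lambda_v$ and $M(2^L)\le2^{-L}\le\lambda_v/2$. Let $\sigma_v$ be the first power of two with

$$M(\sigma_v)-M(2\sigma_v)\ge\lambda_v/(2L).$$

All earlier drops are smaller, so $M(\sigma_v)\ge\lambda_v/2$. Choose $t_v$ attaining this maximum. The second claim follows from $(a_v(0)+a_v(\sigma_v))/2\le M(2\sigma_v)$. The remaining claims hold because $a_v$ is a moving average of $\sigma_v$ numbers in $[0,\lambda_v]$. ∎

Set $s=64K^{2/3}d^2$ and $\varepsilon=s^{-1/2}\le1/8$.

**Step 3. Few nodes have a small scale.** By Lemma 3 and (4),

$$\frac{\sqrt{\lambda_v}}{2L}\le\sqrt{a_v(0)}-\sqrt{a_v(\sigma_v)}\le\frac{\|S^{\sigma_v}\psi_v-\psi_v\|}{\sqrt{\sigma_v}}\le\sqrt{\sigma_v}\,\|S\psi_v-\psi_v\|.$$

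If $\sigma_v\le s$, the self-edge at $v$ therefore contributes at least $1/(4\kappa KL^2s)$ to $\mathcal E_1(U)$. There are $O(\kappa KsL^3)$ such nodes.

**Step 4. Few nodes have a large scale.**

**Lemma 4.** *Let $\sigma>s$, and let $C$ be the set of nodes of scale $\sigma$ in one cluster. Then*

$$|C|\le4KL\Big(160\,\varepsilon+\frac1{\varepsilon^2\sigma^2}\sum_{j\le\sigma}\mathcal E_j(C)\Big).$$

*Proof.* Suppose $C$ is nonempty and fix $r\in C$. Write $\lambda=\lambda_r$ and $a=a_r$. For each integer $0\le i\le\sigma/L$, let $j_i$ be the first $j\ge0$ with $a(j)\le a(0)-i\lambda/\sigma$. Lemma 3 gives $j_i\le\sigma$ and

$$a(0)-(i+1)\lambda/\sigma<a(j_i)\le a(0)-i\lambda/\sigma.\tag{5}$$

Thus the $j_i$ are distinct. Also $a(j_i)\ge\lambda/4$, since $L,\sigma\ge8$.

Give each triple $(i,v,u)$, with $v\in C$ and $u$ any node, the weight $g(v)\Delta^{j_i}(v,u)$. By (3) and Lemma 2, $g(v)\ge1/(4K\lambda)$. So the total weight is at least $\sigma|C|/(4KL\lambda)$.

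Call a triple *matched* if $\|S^{j_i}\psi_v-\psi_u\|^2\le\varepsilon^2\sigma\lambda$. The unmatched triples have total weight at most

$$\frac1{\varepsilon^2\sigma\lambda}\sum_{j\le\sigma}\mathcal E_j(C).$$

For a matched triple, apply (4) to the pair $\psi_u,S^{j_i}\psi_v$ and then to the pair $\psi_v,\psi_r$. Using Lemma 2 and $\sigma^{-1/2}\le\varepsilon$, we get

$$\big|A_\sigma\psi_u(t_r)-\sqrt{a(j_i)}\big|\le2\varepsilon\sqrt\lambda.\tag{6}$$

Hence $(A_\sigma\psi_u(t_r))^2\ge\lambda/16$, and in particular $u\in U$. On the other hand,

$$\sum_{u\in U}g(u)\,(A_\sigma\psi_u(t_r))^2=\frac1\sigma\sum_{i=0}^{\sigma-1}\sum_{u\in U}f_u(t_r-i)\le1.$$

So the nodes $u$ that occur in matched triples satisfy $\sum g(u)\le16/\lambda$.

Fix such a $u$. If both $i$ and $i'$ satisfy (6), then $|a(j_i)-a(j_{i'})|\le8\varepsilon\lambda$. By (5), at most $8\varepsilon\sigma+2\le10\varepsilon\sigma$ indices do so. For each of them, summing (2) over time gives $\sum_{v\in C}g(v)\Delta^{j_i}(v,u)\le g(u)$.

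The matched weight is therefore at most $160\varepsilon\sigma/\lambda$. Adding the unmatched weight and comparing with the total proves the lemma. ∎

**Step 5. Combining the estimates.** For a fixed scale $\sigma$, Proposition 2 gives $\sum_C\sum_{j\le\sigma}\mathcal E_j(C)=O(\sigma^2L)$. Sum Lemma 4 over the $N$ clusters and at most $L$ scales, and add Step 3:

$$\frac n2\le O\big(\kappa KsL^3+KL^2(N\varepsilon+sL)\big)=O\Big(\kappa KL^3\Big(s+\frac{Kd^3}{\sqrt s}\Big)\Big)=O(\kappa d^2L^3K^{5/3}).$$

Rearranging gives the bound in Theorem 2. ∎

### A.5 Sparse self-similar case

We prove the upper bound of Theorem 3. Put $K=1/\phi_{\rm all}(G)$. We may assume $K\le n$. Since every prefix is a feedforward graph, each $(x-1,x)$ is an edge. Thus only node $0$ is a source, and $1/n\le g(x)\le2$ for $x>0$.

**Step 1. Choosing a target.** Let $m=\lfloor n/(2L)\rfloor$. Starting at $\tau$ and moving down, take consecutive intervals $I_1,\dots,I_L$ of $m$ nodes each. Let $\mu_i=\min_{I_i}g$.

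Some $i<L$ has $\mu_{i+1}\le2\mu_i$, since otherwise $\mu_L>2^{L-1}/n>2$. Put $I=I_i$, and let $u\in I_{i+1}$ attain $\mu_{i+1}$. Then $u\ge n/2$, and

$$g(x)\ge g(u)/2\qquad\text{for all }u<x\le\max I.\tag{7}$$

**Step 2. Bounding the mismatch.** Let $h_x(t)=\Delta^t(x,u)$, extended by zero to $t<0$. Define

$$\Phi(x)=\sum_th_x(t)\ln\frac1{h_x(t)},\qquad e(x,y)=\sum_t\Big(\sqrt{h_x(t)}-\sqrt{h_y(t-1)}\Big)^2,$$

with $0\ln(1/0)=0$. Each $\Phi(x)$ is nonnegative, and it is finite because $h_x$ decays geometrically.

For $x>u$ we have $h_x(t)=\sum_y\Delta(x,y)h_y(t-1)$. Apply the inequality $\alpha\ln(\alpha/\beta)-\alpha+\beta\ge(\sqrt\alpha-\sqrt\beta)^2$ with $\alpha=h_y(t-1)$ and $\beta=h_x(t)$. Averaging over $y$ and summing over $t$ gives

$$\sum_y\Delta(x,y)e(x,y)\le\Phi(x)-\sum_y\Delta(x,y)\Phi(y).$$

Multiply by $g(x)$ and sum over $x>u$. For $y>u$ we have $g(y)=1_{y=\tau}+\sum_{x>u}g(x)\Delta(x,y)$. The right side therefore telescopes to at most

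$$\Phi(\tau)=g(u)\big(H(p_u)+\ln(1/g(u))\big)=O(g(u)L).$$

Each edge has weight at least $1/\kappa$, so (7) yields

$$\sum_{u<x\le\max I}\ \sum_{y:\,(y,x)\text{ is an edge}}e(x,y)=O(\kappa L).\tag{8}$$

For $x\in I$, let $W_x=\{t:h_x(t)\ge1/(4K)\}$, and let $W=\bigcup_{x\in I}W_x$.

**Step 3. Short paths make $W$ small.** Let $t\in W_x$ with $t>d+\log_2(16K)$. At least half of the nodes of $G_x$ lie below $u$. By (F1), a backward path of at most $d$ edges leads from $x$ to one of them. Stop this path at its first node that is at most $u$, and write it as $x=x_0,\dots,x_j$.

We have $h_y=0$ for $y<u$, and $h_u(t')\le2^{-t'}$. Hence $h_{x_j}(t-j)\le1/(16K)$, whereas $h_{x_0}(t)\ge1/(4K)$. So some $i<j$ satisfies

$$\Big(\sqrt{h_{x_i}(t-i)}-\sqrt{h_{x_{i+1}}(t-i-1)}\Big)^2\ge\frac1{16d^2K}.$$

This is one term of (8), indexed by an edge and a time. Each term arises from at most $d$ values of $t$. Adding the excluded small times, we obtain

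$$|W|=O(\kappa Kd^3L).\tag{9}$$

**Step 4. Self-edges make the sets $W_x$ large.** The fidelity guarantee for $G_x$ gives a time at which $h_x\ge1/K$. From the last earlier time outside $W_x$, the function $\sqrt{h_x}$ rises by at least $1/(2\sqrt K)$ in at most $|W_x|$ steps. By Cauchy–Schwarz, $e(x,x)\ge1/(4K|W_x|)$. Then (8) gives

$$\sum_{x\in I}\frac1{|W_x|}=O(\kappa KL).\tag{10}$$

**Step 5. The sets $W_x$ have limited overlap.** For every $t\ge0$,

$$\sum_{x\in I}g(x)h_x(t)\le\sum_{t'\ge0}f_u(t'+t)\le g(u).$$

By (7), each $t$ belongs to at most $8K$ of the sets $W_x$. Hence $\sum_{x\in I}|W_x|\le8K|W|$. Together with (9) and (10), this gives

$$m^2\le\sum_{x\in I}|W_x|\cdot\sum_{x\in I}\frac1{|W_x|}=O(\kappa^2d^3K^3L^2).$$

Thus $n^2=O(\kappa^2d^3K^3L^4)$, which is the bound in Theorem 3. ∎

### A.6 The block attention mechanism

Every block has at most $2^L$ nodes and height at most $L/2$. A node receives at most $L$ edges from other blocks. So internal tree nodes have in-degree at most $b+3L=b(1+3/L)$, and all nodes have in-degree at most $L^3$. Only the root has edges leaving its block.

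**Lemma 5.**

1. *For $u\le x$ in one block, there is $t\le L+1$ with $\Delta^t(x,u)\ge e^{-6}/(L^3w)$. In the final block, $w$ is replaced by the size of that block.*
2. *In a block, or a prefix of one, the forward walk reaches the last node in expected time $O(L^3)$ from any node.*
3. *A backward walk from $z_y$ visits a port of block $y$ with probability at most $\eta$.*

*Proof.* (1) From an internal node, the walk moves to each child with probability at least $1/(b(1+3/L))$. So it descends directly to a prescribed descendant with probability at least $e^{-3}/w$. It descends directly to some leaf, in a fixed number of steps, with probability at least $e^{-3}$.

This covers the case where $u$ is in the subtree of $x$. Otherwise, by the post-order numbering, $u$ is in the subtree of a left sibling $x'$ of $x$ or of an ancestor of $x$. The walk can descend to any leaf, take the type (d) edge to $x'$ with probability at least $L^{-3}$, and descend to $u$.

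(2) Unless it is the last node, node $0$ is left in at most two steps in expectation, and it is never revisited. Any other non-root node has at most $L+3$ out-neighbors besides those of type (d).

If it has at most $b$ of type (d), as every leaf does, its out-degree is at most $2b$. Its longest available type (b) edge more than halves the remaining distance. If it has more than $b$ of type (d), the walk moves to a leaf with probability at least $1/2$. So any two steps halve the distance with probability at least $1/(4b)$. At most $L+1$ halvings are needed.

(3) In an isolated block, each backward step moves to node $0$ with probability at least $L^{-3}$. The other nodes therefore receive at most $L^3$ visits in expectation. The ports receive at most $BL^3/(w-2)\le\eta$. In the chain, outside edges enter only ports and node $0$, so they do not change the probability of reaching a port. ∎

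**Lemma 6.** *Consider the chain with only short bundles, and let $y>y'$. There is a fixed interval of $O(L^4\sqrt R)$ times, all of size $O(L^4R)$, in which the backward walk from $z_y$ first reaches $z_{y'}$ with probability at least $3/4$.*

*Proof.* The walk enters a block only at its root, and at most once. For each block $x\ge2$, we may therefore sample its passage independently in advance. Let $t_x$ be the duration of this passage, and let it end at $z_{x-j_x}$.

Each step reaches node $0$ with probability at least $L^{-3}$, and node $0$ is left with probability $1/2$. Thus $\mathbb Et_x^2\le\theta^2$ for some $\theta=O(L^3)$. By Lemma 5, $\Pr(j_x>1)\le\eta$. Moreover, $j_x=2^k>1$ requires $2^{k+1}\mid x$ and $2^k<\ell$.

It follows that no block whose index is a multiple of $\ell$ is skipped. For each $k$, at most one block can make a jump of size $2^k$ over $y'$. So $y'$ is skipped with probability at most $L\eta=o(1)$.

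Call the blocks $(i\ell,(i+1)\ell]$, for $i\ge1$, a *period*. The crossing times of different periods are independent. Each equals $\sum_xt_x-Z$, where the sum runs over the period and $Z$ is the total duration of the skipped blocks. We have $0\le Z\le\sum_kZ_k$, where

$$Z_k=\sum_{x:\ 2^{k+1}\mid x}1_{j_x=2^k}\sum_{x-2^k<x'<x}t_{x'}.$$

For fixed $k$, the summands depend on disjoint sets of blocks, so they are independent. There are at most $\ell/2^k$ of them. Each has mean at most $\eta2^k\theta$ and second moment at most $\eta4^k\theta^2$. Since $2^k<\ell$ and $\eta\ell\le1$,

$$\mathbb EZ_k^2\le\eta\ell^2\theta^2+(\eta\ell\theta)^2\le2\ell\theta^2.$$

There are at most $L$ values of $k$. The crossing time of a period therefore has standard deviation at most $\theta\sqrt\ell+L\theta\sqrt{2\ell}$.

The complete periods in $(y',y]$ thus take a total time with mean at most $R\theta$ and variance $O(L^2\theta^2R)$. Fewer than $2\ell$ blocks of $(y',y]$ remain, and their total expected duration is at most $2\theta\sqrt R$. Chebyshev's and Markov's inequalities, with large enough constants, finish the proof. ∎

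*Proof of Proposition 3.* By (F2) and (F3), it suffices to bound fidelities and worst-case expected forward times before the earliest nodes are deleted.

**Fidelity of $G^{\rm one}$.** The backward walk steps from the sink to $z_R$ with probability at least $L^{-3}$. By Lemma 6, it then reaches any given chain root at one particular time with probability $\Omega(1/(L^4\sqrt R))$. Lemma 5 takes it on to any node of that block. Since $w\le2L^2n/R$, the product is

$$\Omega\big(1/(L^{10}w\sqrt R)\big)=\Omega\big(\sqrt R/(L^{12}n)\big),\tag{11}$$

and it is attained at a time $O(L^4R)$.

For the final block, note that $\sqrt R\le n^{2/5}\le w^2$. Hence

$$R/\ell\le2\max(\sqrt R,\eta R)=O(L^6w\sqrt R).$$

This block has $O(L^8w\sqrt R)$ nodes, so Lemma 5 gives each of them fidelity $\Omega(\sqrt R/(L^{13}n))$ within $L+1$ steps.

**Mixing of $G^{\rm one}$.** If $\ell\nmid y$, the forward walk leaves $z_y$ through its bundle with probability $B/(B+1)$. This increases $\rho$. So, with probability at least $1-L/B$, the walk reaches a block with $\ell\mid y$ within $L$ moves between blocks. From that block's root, it enters the final block with probability at least $1/2$. It therefore visits $O(L)$ blocks in expectation, and each takes $O(L^3)$ expected steps by Lemma 5.

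**Fidelity of $G^{\rm all}$.** The assumption $R\le n^{2/3}/L^5$ gives

$$\eta\sqrt R\le2L^6R^{3/2}/n\le1/4,$$

so $\ell>\sqrt R/2$. Bundles that are not short end in blocks whose indices are multiples of $2\ell$. There are at most $\sqrt R$ such blocks.

Couple the backward walk with the walk that uses only short bundles. They agree until a port of one of these blocks is visited, which has probability at most $\eta\sqrt R\le1/4$. So Lemma 6 holds in $G^{\rm all}$ with probability $1/2$ in place of $3/4$.

Now let any node $x$, in block $y$, be the sink. Passing to $G_x$ does not change its backward walk. Lemma 5 handles targets in block $y$. For earlier targets, the walk reaches $z_{y-1}$ through node $0$, in one or two prescribed steps, with probability at least $1/(2L^3)$. Lemmas 6 and 5 then give (11) again.

**Mixing of $G^{\rm all}$.** Consider a prefix that ends in block $Y$. Call a block $y<Y$ *near* if $y+\rho(y)\ge Y$. At any other block $y<Y$, the whole bundle lies in the prefix. The forward walk takes it with probability $B/(B+1)$, which increases $\rho$.

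Suppose it does so every time. Then at most $L$ such moves occur before each near block. After a near block $y$, every index in $(y,Y)$ has $\rho$ smaller than $\rho(y)$. So at most $L+1$ near blocks are visited, and block $Y$ is reached within $(L+1)^2$ moves.

The supposition fails during these moves with probability at most $(L+1)^2/B\le1/2$, from any starting block. The walk therefore visits $O(L^2)$ blocks in expectation. By Lemma 5, it reaches the sink in expected time $O(L^5)$. ∎
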